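# THE POWER COST OF EXACT FDR CONTROL IN OFF-POLICY SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Off-policy selection seeks initial states from which a target policy's return exceeds a threshold, subject to a bound on the false discovery rate (FDR). We ask how much power must be given up for this bound to hold in finite samples without trusting a return model. The answer depends on the importance weight at the moment the accumulated reward crosses the threshold. We construct an exactly valid rule that ends each rollout at that moment. We also identify a single cost functional that bounds, environment by environment, our power loss from above and that of every valid rule from below. With $n$ long trajectories, discount $\gamma$, policy ratios at most $W$ and a bounded return density, the optimal worst-case loss has order $1/n$ if $\gamma W<1$, order $(\log n)/n$ if $\gamma W=1$, and order $n^{-\log(1/\gamma)/\log W}$ if $\gamma W>1$. In each regime, this is polynomially smaller than the margin that a confidence bound on the FDR must have.

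## 1 INTRODUCTION

A policy can be good on average and still fail from many initial states. Anonymous (2027) therefore proposes to deploy it only on selected states, with the FDR held at a level $\alpha$. That method ranks states by a fitted return distribution and calibrates a cutoff on importance-weighted $k$-step rollouts, completed by the same model. Its asymptotic FDR bound exceeds $\alpha$ by a model-error term of order $\gamma^{k/2}$. Longer rollouts shrink this term but destabilize the weights, and the choice of $k$ is left open. This raises the following question:

*How much of the oracle's power must be lost to control the FDR exactly when the return model cannot be trusted, and which rollout horizon attains that minimum?*

There are three obstacles. First, no fixed horizon reveals every outcome. Second, the weight of a test instance depends on its future actions, so weighted conformal p-values cannot be computed from it. Third, confidence bounds on the FDR turn out to be too wide. Our answer has four parts.

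(i) **Crossing-time labels.** Each rollout ends when its accumulated reward first exceeds the threshold. The model enters calibration only as a control variate.

(ii) **Exact validity.** A forward scan with an independent audit controls the FDR at every sample size, for any model and without a bound on the weights (Theorem 1).

(iii) **The cost in a given environment.** Upper and lower bounds on the power loss involve the same functional (Theorems 2 and 3). The lower bound applies even to rules supplied with the true return distribution.

(iv) **A phase transition.** We determine the worst-case loss up to constants. Its order changes at $\gamma W=1$ (Theorem 4).

### 1.1 Related Works

**Selection and risk control.** Conformal selection controls the FDR when calibration outcomes are observed and test weights can be evaluated (Jin & Candès, 2023a;b). Likelihood-ratio selection is asymptotically optimal under a correct model (Qin et al., 2025; Anonymous, 2027), but those optimality results give no rate. For bounded non-monotone losses, stability arguments give approximate control (Angelopoulos, 2026), with excess risk $O(\log n/n)$ in Joshi et al. (2026).

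The closest procedure to our scan is that of Wang et al. (2026), which spends a budget earned on an anchor set and stops at the first failure, in the spirit of alpha-investing (Foster & Stine, 2008). It controls a ratio of expectations, given observed binary labels and a valid anchor. We use the same anchor-and-budget idea, but control the FDR itself from signed, heavy-tailed labels, whether or not the anchor is safe.

**Off-policy evaluation.** Gan et al. (2025) use model-completed rollouts to obtain prediction intervals with asymptotic guarantees. Chandak et al. (2021) and Huang et al. (2022) estimate return distributions by importance sampling, the latter with doubly robust corrections. Our label combines stopped likelihood ratios (Siegmund, 1976), clipping (Ionides, 2008) and doubly robust control variates (Jiang & Li, 2016). Hu & Wager (2023) and Mehrabi & Wager (2024) obtain polynomial minimax rates under limited overlap. Those are rates of estimation, and we show that FDR control has a different exponent from estimation of the FDR.

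## 2 PROBLEM SETUP

An **environment** consists of an initial law $\nu$ and kernels for $(R_k,S_{k+1})$ given the history $H_k=(S_0,A_0,R_0,\dots,S_k)$ and the action $A_k$. Rewards lie in $[0,1]$. The state space includes an absorbing zero-reward state $\dagger$, which need not be reachable. Every MDP is an environment, and every environment is an MDP if its state records the history.

The **target policy** $\pi$ and **behavior policy** $\pi_b$ are known, with $\pi(\cdot\mid s)\ll\pi_b(\cdot\mid s)$. They induce laws $\mathbb P_\pi$ and $\mathbb P_b$. We observe $n\ge2$ independent trajectories of length $T\ge1$ from $\mathbb P_b$. Put $G_k=\sum_{j<k}\gamma^jR_j$ and $G=G_\infty$, where $\gamma\in(0,1)$. An instance fails if $G\le c$, for a given $c\ge0$.

States are ordered by a score fitted on separate data, such as $\widehat F(c\mid s)$, with ties broken at random. Let $U\sim\mathrm{Unif}[0,1]$ be the quantile rank of the score of $S_0$, and let $f(t)=\mathbb P_\pi(G\le c\mid U=t)$. For a set $B$ of initial states, define

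$$\rho(B)=\mathbb P_\pi(G\le c\mid S_0\in B),\qquad D(B)=\mathbb P_\pi(G>c,\ S_0\in B),$$

with $\rho(B)=0$ if $\nu(B)=0$. We write $\rho(t)$ and $D(t)$ when $B=\{U\le t\}$.

A **rule** maps the data, possibly with randomization, to a region $\widehat B$. Among $m$ i.i.d. test states from $\nu$, it selects those in $\widehat B$. The FDR is the expected fraction of selections that fail, and the power is the expected fraction of successes that are selected. Conditioning on which instances are selected, or on which succeed, gives

$$\mathrm{FDR}=\mathbb E\big[\rho(\widehat B)\{1-(1-\nu(\widehat B))^m\}\big],\qquad \mathrm{Power}=\frac{1-(1-p)^m}{p}\,\mathbb E D(\widehat B),$$

where $p=\mathbb P_\pi(G>c)$. We call a rule **valid** if its FDR is at most $\alpha\in(0,1)$ for every $m$ and every environment. Equivalently, $\mathbb E\rho(\widehat B)\le\alpha$ in every environment. Power is proportional to $\mathbb ED(\widehat B)$.

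## 3 CROSSING-TIME SELECTION WITH EXACT FDR CONTROL

### 3.1 Labels from Stopped Rollouts

Let $\kappa=\inf\{k:G_k>c\}$. Since $G_k\uparrow G$, we have $\{G>c\}=\{\kappa<\infty\}$. Thus success is revealed in finite time, although the return never is. Put $w_k=\prod_{j<k}\pi(A_j\mid S_j)/\pi_b(A_j\mid S_j)$ and define the **crossing weight**

$$w^\star=\begin{cases}w_\kappa,&\kappa\le T,\\ \infty,&T<\kappa<\infty,\\ 0,&\kappa=\infty.\end{cases}$$

Let $V_k=\mathbb P_\pi(G>c\mid H_k)$ and $Q_k=\mathbb P_\pi(G>c\mid H_k,A_k)$. In an MDP with return CDF $F$, the quantity $1-V_k=F((c-G_k)/\gamma^k\mid S_k)$ is the temporal surrogate of Anonymous (2027).

Let $\widehat Q_k\in[0,1]$ be any model for $Q_k$ fitted on separate data. The model-free choice $\widehat Q\equiv0$ is allowed. For a clipping level $x\ge1$ and $k\le T$, set

$$\widehat X_j=x\wedge w_{j+1}\widehat Q_j,\qquad M_k=\sum_{j<k\wedge\kappa}\big\{\mathbb E_b[\widehat X_j\mid H_j]-\widehat X_j\big\}.$$

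The conditional expectation averages only over the known policy $\pi_b$. Let $\varsigma=T\wedge\inf\{k:M_k<-2x\}$. The label of a trajectory is

$$Y=(x\wedge w_\kappa)\,\mathbb I\{\kappa\le T\}+M_\varsigma. \tag{1}$$

### 3.2 Calibration via a Forward Scan and an Audit

Fix a conservative score cutoff in advance. It defines an **anchor** $B_0=\{U\le t_0\}$, whose mass $t_0$ need not be known. Also fix $u\in(0,1)$, a guess at a lower bound for $t_0$. Set $\lambda=n/4$ and $x=\alpha u\lambda/8$.

Each trajectory contributes $\xi=Y-(1-\alpha)$ to a budget $Z(t)=\sum_{i:U_i\le t}\xi_i$. The scan stops at $\tau$ with deficit $d$, where

$$\tau=1\wedge\inf\{t:Z(t)<\ell(t)\},\qquad \ell(t)=-4x\,\mathbb I\{t<t_0\},\qquad d=\max\{-Z(\tau),0\}. \tag{2}$$

Only the ordering of scores is needed to compute the region $\{U\le\tau\}$. Any excess FDR of this region is bounded in terms of $\mathbb Ed$. We pay for it by abstaining with probability proportional to the deficit of an independent scan. Algorithm 1 in Appendix A gives the complete rule.

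## 4 THEORETICAL RESULTS

THEOREM **1** (**Exact FDR Control**). *Algorithm 1 is valid for every $n$, $T$, score, anchor, $u$ and model $\widehat Q$.*

The power results use conditions on the population curves $\rho$ and $D$.

ASSUMPTION **1** (**Regular Crossing**). *There is $t^*$ with $u<t_0<t^*<1$ such that (i) $\rho<\alpha$ on $(0,t^*)$ and $\rho(t^*)=\alpha$; and (ii) $f$ is Lipschitz near $t^*$ and $f(t^*)>\alpha$.*

ASSUMPTION **2** (**Oracle Curvature**). *(i) The score orders states as $\mathbb P_\pi(G\le c\mid S_0)$ does, and this variable has no atoms. (ii) For some $\mu,c_0>0$ and all $t\in[0,1]$,*

$$D(t^*)-D(t)+\mu\{\rho(t)-\alpha\}\ge c_0(t-t^*)^2 .$$

Assumption 1 says that the FDR curve crosses $\alpha$ with positive slope. Assumption 2(i) makes $\{U\le t^*\}$ the Neyman–Pearson oracle region. Assumption 2(ii) places the power–FDR curve strictly below its tangent at $\alpha$. Some condition of this kind is needed for a lower bound, since otherwise randomizing between cutoffs can beat the oracle (cf. Nie & Wu, 2023).

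Define the **power loss** $\mathcal L=D(t^*)-\mathbb ED(\widehat B)$ and the **calibration cost**

$$\mathcal C_x(t)=\mathbb P_\pi(w^\star>x\mid U=t)+\frac1x\,\mathbb E_b\Big[\sum_{k<\kappa\wedge T}\mathrm{Var}\big(x\wedge w_{k+1}V_{k+1}\mid H_k,A_k\big)\,\Big|\,U=t\Big]. \tag{3}$$

The first term counts successes that are too rare under $\pi_b$, or too late, to be checked. The second measures the weighted noise of the environment. We measure model error by

$$\mathcal R_x(t)=\frac1x\,\mathbb E_b\Big[\sum_{k<\kappa\wedge T}\big(\widehat X_k-x\wedge w_{k+1}Q_k\big)^2\,\Big|\,U=t\Big].$$

Unless stated otherwise, $C$ denotes a constant depending only on $\alpha,u,t_0$ and $f$.

THEOREM **2** (**Power Guarantee**). *Under Assumption 1, Algorithm 1, for which $x=\alpha un/32$, satisfies*

$$\mathcal L\le C\log n\,\Big[\frac1n+\sup_t\{\mathcal C_x(t)+\mathcal R_x(t)\}\Big]. \tag{4}$$

*With $\widehat Q\equiv0$, it satisfies*

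$$\mathcal L\le C\Big[\frac1n+\mathbb E_\pi\Big(1\wedge\frac{w^\star}{n}\Big)\Big]. \tag{5}$$

THEOREM **3** (**Unavoidable Loss**). *In every environment satisfying Assumptions 1 and 2, every valid rule has*

$$\mathcal L\ge C^{-1}\int_0^{t_0}\mathcal C_{6n}(t)\,dt .$$

Theorem 3 covers rules designed for the given environment, including those with its true return distribution built in. Suppose that the cost is comparable across scores and at least of order $1/n$. Then (4) with $\widehat Q=Q$ matches the lower bound, up to a factor $\log n$ and a constant factor in the sample size.

For polynomial tails there is no logarithmic gap. Suppose that $\mathbb P_\pi(w^\star>y)$ and $\mathbb P_\pi(w^\star>y,\ U\le t_0)$ both have order $y^{-\theta}$ for $1\le y\le6n$, with $0<\theta<1$. Then (5) and Theorem 3 both have order $n^{-\theta}$. In such an environment, even a perfect model cannot improve the calibration rate.

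THEOREM **4** (**Phase Transition**). *Let $W>1$, $\theta=\log(1/\gamma)/\log W$, and*

$$r_n=\begin{cases}1/n,&\gamma W<1,\\ (\log n)/n,&\gamma W=1,\\ n^{-\theta},&\gamma W>1.\end{cases}$$

*Constants below may also depend on $\gamma$, $W$ and $L$, but not on $n$ or $T$.*

*(i) Suppose that Assumption 1 holds, $\pi/\pi_b\le W$, and $G$ has density at most $L$ under $\mathbb P_\pi$. Then Algorithm 1 with $\widehat Q\equiv0$ has $\mathcal L\le C(r_n+\gamma^T)$.*

*(ii) For $u<\alpha\le1/3$, there is an MDP, with a score and an anchor, that satisfies these conditions and Assumption 2, and in which every valid rule has $\mathcal L\ge C^{-1}(r_n+\gamma^T)$ for all $n$ and $T$. This holds even if validity is required only over time-homogeneous MDPs.*

*(iii) Let $B^*$ be the oracle region of that MDP. Suppose that a statistic $\widehat\rho$ satisfies $\widehat\rho\ge\rho(B^*)$ with probability at least $3/4$ in every environment. Then, in that MDP, $\widehat\rho\ge\rho(B^*)+C^{-1}n^{-\theta/(1+\theta)}$ with probability at least $1/2$.*

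Algorithm 1 therefore attains the optimal order without a horizon parameter and without using $W$ or $L$. Since $\theta/(1+\theta)<\min(\theta,1)$, the FDR can be controlled more accurately than it can be certified. Informally, mean-zero errors in the cutoff cancel in the FDR. The rule pays for bias plus variance, whereas a confidence bound pays for bias plus standard deviation.

## 5 AN EXPLICIT EXAMPLE

We now describe the MDP used in Theorem 4.

**Dynamics and reward.** Let $S_0=s\sim\mathrm{Unif}[0,1]$ and $c=1/2$. With probability $s$, the reward $R_0$ is uniform on $[0,1/2]$, and otherwise it is uniform on $(1/2,1]$. Later rewards are i.i.d. uniform on $[0,(1-\gamma)/4]$. Rewards do not depend on actions, and the state records the history. The return density from every reachable state is at most $4/(1-\gamma)$.

**Policies.** There are two actions. The target policy always takes the first, which the behavior policy takes with probability $1/W$. Thus $w_k=W^k$ under $\mathbb P_\pi$.

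**Population quantities.** The return $G'$ from any time $k\ge1$ lies in $[0,1/4]$ and has mean $1/8$. Condition on $R_1,\dots,R_{k-1}$ and use the uniform law of $R_0$. This shows that, given $s$, the residual threshold $c_k=(c-G_k)/\gamma^k$ has density $2s\gamma^k$ on $[0,1/4]$. Since $V_k$ is the survival function of $G'$ evaluated at $c_k$, we obtain

$$\mathbb P_\pi(k<\kappa<\infty\mid s)=\frac{s\gamma^k}{4},\qquad \mathbb E_\pi[V_k(1-V_k)\mid s]=c_1s\gamma^k\qquad(k\ge1), \tag{6}$$

where $c_1=2\int\mathbb P(G'>y)\,\mathbb P(G'\le y)\,dy>0$.

Take the score $s$ and $t_0=\alpha$. By (6) with $k=1$, we have $f(s)=c_2s$, where $c_2=1-\gamma/4$. Hence $\rho(t)=c_2t/2$, $D(t)=t-c_2t^2/2$ and $t^*=2\alpha/c_2<1$. Assumption 1 holds, and Assumption 2 holds with $\mu=2(1-2\alpha)/c_2$ and $c_0=c_2/2$.

## 6 CONCLUSION

Ending each rollout at its own crossing time permits exact FDR control with the optimal order of worst-case power loss. Our results require a known behavior policy and independent trajectories started from the deployment distribution. The lower bounds concern rules that choose a region before seeing the test batch. They do not exclude faster rates when validity is required only over structured classes, such as small finite MDPs. We do not know whether the logarithm in (4) is necessary.

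## A ADDITIONAL METHODOLOGICAL DETAILS

**Algorithm 1:** Crossing-Time Selection

1. Set $\lambda=n/4$ and $x=\alpha u\lambda/8$. Draw independent $n_1,n_2\sim\mathrm{Poisson}(\lambda)$. If $x<1$ or $n_1+n_2>n$, return $\varnothing$.
2. Use the first $n_1$ trajectories for calibration and the next $n_2$ for the audit. Compute their labels by (1).
3. Apply (2) to each sample, obtaining $(\tau,d)$ from calibration and $(\tau',d')$ from the audit.
4. If $\tau<t_0$, or if fewer than $\lambda u+\sqrt{\lambda u/\alpha}$ audit states lie in the anchor, return $\varnothing$.
5. Return $\varnothing$ with probability $d'/(8x)$. Otherwise return $\{U\le\tau\}$.

## B TECHNICAL DETAILS

We may assume $x\ge1$, since otherwise Theorems 1 and 2 are trivial. We analyze the algorithm with an unlimited supply of trajectories, so that its two samples are independent Poisson processes. Returning $\varnothing$ when $n_1+n_2>n$ can only lower the FDR. By Chebyshev's inequality, it adds at most $2/n$ to $\mathcal L$.

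### B.1 Proof of Theorem 1

**(1) Labels.** Given $S_0$, the process $M$ is a mean-zero $\mathbb P_b$-martingale with increments in $[-x,x]$. Hence $Y\ge-3x$, $\xi\ge-4x$ and $d\le8x$. In particular, Step 5 is well defined. A change of measure on each event $\{\kappa=k\}$ gives

$$\mathbb E_b[Y\mid S_0]=\mathbb E_\pi\big[(1\wedge x/w_\kappa)\,\mathbb I\{\kappa\le T\}\mid S_0\big].$$

Consequently,

$$\mathbb E_b[\xi\mid U=t]=\alpha-f(t)-\beta(t),\qquad 0\le\beta(t)\le\mathbb P_\pi(w^\star>x\mid U=t). \tag{7}$$

Put $z(t)=\int_0^t(\alpha-f)=t\{\alpha-\rho(t)\}$. Then $\widetilde Z(t)=Z(t)-\lambda z(t)+\lambda\int_0^t\beta$ is a mean-zero martingale with independent increments. It is square integrable because $\xi$ is bounded.

**(2) Positive association.** Suppose that $t_0\ge u$, and let $g(t)=1/(t\vee t_0)$. We show that $\mathbb E[g(\tau)\widetilde Z(\tau)]\le0$.

We use the Harris inequality: two square-integrable nondecreasing functions of finitely many independent real variables have nonnegative covariance (Esary et al., 1967). Fix $s<1$. Since $Z$ and $\ell$ are right-continuous step functions, $\{\tau>s\}$ is the decreasing limit of the events that $Z\ge\ell$ on the dyadic grids of $[0,s]$. Each such event, like $\widetilde Z(s)$, is nondecreasing in the increments of $Z$ over the grid. Thus $\mathbb E[\widetilde Z(s);\tau>s]\ge0$. By optional stopping,

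$$\mathbb E[\widetilde Z(\tau);\tau\le s]=\mathbb E[\widetilde Z(s);\tau\le s]\le0.$$

The claim follows from $\mathbb E\widetilde Z(\tau)=0$ and the identity $g(\tau)=1+\int_{t_0}^1s^{-2}\,\mathbb I\{\tau\le s\}\,ds$.

**(3) The audit.** We have $g(\tau)z(\tau)=\alpha-\rho(\tau)$ if $\tau\ge t_0$, and $g(\tau)z(\tau)\le\alpha$ otherwise. Also, $\lambda z(\tau)\ge-d-\widetilde Z(\tau)$. With $q=\mathbb Ed/(8x)$, step (2) gives

$$\mathbb E[\rho(\tau);\tau\ge t_0]\le\alpha-\mathbb E[g(\tau)z(\tau)]\le\alpha+\frac{\mathbb Ed}{\lambda u}=\alpha(1+q).$$

The coin in Step 5 is independent of the calibration sample and passes with probability $1-q$. Ignoring the count test can only raise the FDR. Therefore $\mathbb E\rho(\widehat B)\le\alpha(1+q)(1-q)\le\alpha$.

**(4) Small anchors.** If $t_0<u$, the count in Step 4 has mean and variance below $\lambda u$. By Chebyshev's inequality, it passes with probability at most $\alpha$. Again $\mathbb E\rho(\widehat B)\le\alpha$. □

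### B.2 Auxiliary Lemmas

We separate the randomness of the actions from that of the environment. Let $\mathcal F_{2k}=\sigma(H_k)$ and $\mathcal F_{2k+1}=\sigma(H_k,A_k)$. For indices up to $2T$, define

$$X_{2k}=w_{k\wedge\kappa}V_{k\wedge\kappa},\qquad X_{2k+1}=\begin{cases}w_{k+1}Q_k,&k<\kappa,\\ X_{2k},&k\ge\kappa.\end{cases}$$

This is a $\mathbb P_b$-martingale. For any $x\ge1$, the process $\bar X_j=x\wedge X_j$ is therefore a supermartingale, with $\bar X_0=V_0$. It remains one when we append $\bar X_{2T+1}=\bar X_{2T}\,\mathbb I\{\kappa\le T\}$, which is the first term of (1). Its Doob decomposition is

$$\bar X_{2k}=V_0+N^a_k+N_k-K_{2k},\qquad \bar X_{2T+1}=V_0+N^a_T+N_T-K_{2T+1}. \tag{8}$$

Here $N^a$ collects the martingale increments at action steps and $N$ those at environment steps. The process $K$ is predictable and nondecreasing. The second term of (3) equals $\mathbb E_b[N_T^2\mid U=t]/x$.

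LEMMA **1.** *For an absolute constant $C$, $\ \mathbb E_b[\xi^2\mid U=t]\le C\{1+x\,\mathcal C_x(t)+x\,\mathcal R_x(t)\}$.*

*Proof.* Condition on $U=t$ and write $K_*=K_{2T+1}$. Then $\mathbb E_bK_*=\beta(t)$ and $\mathbb E_b[K_*-K_j\mid\mathcal F_j]\le\bar X_j\le x$. Since $K_*^2\le2\sum_j(K_{j+1}-K_j)(K_*-K_j)$, predictability gives $\mathbb E_bK_*^2\le2x\beta(t)$.

The increments of the martingale $J=M+N^a$ are the centered model errors, so $\mathbb E_bJ_T^2\le x\mathcal R_x(t)$. Let

$$\Theta=1+\max_k|N_k|+\max_k|J_k|+K_*.$$

If $M_\varsigma\ge-2x$, then $\varsigma=T$, and (8) gives $|Y|\le\Theta$. Otherwise $\bar X_{2\varsigma}+M_\varsigma<-x$, so (8) gives $\Theta>x$, while $|Y|\le3x$. In both cases $|Y|\le3\Theta$. Doob's $L^2$ inequality and (7) complete the proof. □

The next lemma is an overshoot bound in the spirit of Lorden (1970), for jumps whose law may vary with $t$.

LEMMA **2.** *Let $t_0<t_-<t_+<1$. Suppose that $\mathbb E_b[\xi\mid U=t]\le-a<0$ and $\mathbb E_b[\xi^2\mid U=t]\le\sigma^2$ on $[t_-,t_+]$. With $y_0=\sigma^2/(2a)$,*

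$$\mathbb E[d;\ t_-<\tau<t_+]\le y_0\{2+\log_+(4x/y_0)\}.$$

*Proof.* Define $\psi$ by $\psi(0)=0$ and the right derivative

$$\psi'(y)=1\quad(y<y_0),\qquad \psi'(y)=(y_0/y)\,\mathbb I\{y<4x\}\quad(y\ge y_0).$$

Then $\psi$ is concave and $\sup\psi=y_0\{1+\log_+(4x/y_0)\}$. Let $\varphi(y)=\psi(y)+2(-y)_+$. This function is nonnegative and equals $|y|$ for $y\le y_0$.

For $y\ge y_0$, we have $(-\xi-y)_+\le\mathbb I\{y<4x\}\,\xi^2/(4y)$. Hence, for $t\in[t_-,t_+]$,

$$\mathbb E_b[\varphi(y+\xi)-\varphi(y)\mid U=t]\le-a\psi'(y)+\frac{\sigma^2}{2y}\,\mathbb I\{y<4x\}=0.$$

On $\{\tau>t_-\}$, the process $\varphi(y_0+Z(t\wedge\tau))$ is therefore a nonnegative supermartingale on $[t_-,t_+]$. It starts at a value no larger than $\sup\psi$. If $\tau<t_+$, it ends at $|y_0-d|\ge d-y_0$. Taking expectations proves the claim. □

LEMMA **3.** *Under Assumptions 1 and 2, there is $C_1$, depending only on $\alpha,t_0$ and $f$, such that every rule with $\mathbb E\rho(\widehat B)\le\alpha$ satisfies*

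$$\alpha-\mathbb E\rho(\widehat B)+\mathbb E\{\rho(\widehat B)-\alpha\}^2+\mathbb E\,\nu(B_0\setminus\widehat B)\le C_1\mathcal L .$$

*Proof.* By Assumption 2(i), $\mathbb P_\pi(G\le c\mid S_0)=f(U)$ and $f$ is strictly increasing. For a region $B$ of mass $t$, put

$$e=\int_{B\triangle\{U\le t\}}|f(U)-f(t)|\,d\nu=\int_Bf(U)\,d\nu-\int_0^tf\ \in[0,t].$$

Then $D(B)=D(t)-e$ and $\rho(B)=\rho(t)+e/t$, with $0/0=0$. By Assumption 2(ii),

$$\Phi(B):=D(t^*)-D(B)+\mu\{\rho(B)-\alpha\}\ge c_0(t-t^*)^2+e+\mu e/t .$$

Since $\rho$ is a running average of values in $[0,1]$, we have $|\rho(t)-\alpha|\le|t-t^*|/t^*$. Thus $\{\rho(B)-\alpha\}^2\le C\Phi(B)$.

Let $t'=(t_0+t^*)/2$. If $t\ge t'$, then $e\ge\{f(t')-f(t_0)\}\,\nu(B_0\setminus B)$. If $t<t'$, then $\Phi(B)\ge c_0(t^*-t')^2$. In both cases $\nu(B_0\setminus B)\le C\Phi(B)$.

Finally, $\mathcal L=\mathbb E\Phi(\widehat B)+\mu\{\alpha-\mathbb E\rho(\widehat B)\}$, and both terms are nonnegative. □

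### B.3 Proof of Theorem 2

By Assumption 1, we can choose $a\in(0,1)$ and $t_0<t_-<t^*<t_+<1$ such that $f\ge\alpha+a$ on $[t_-,t_+]$ and $z(t)\ge a(t^*-t)$ on $[t_0,t^*]$. Define

$$\mathcal E=\frac1n+\frac{\mathbb E_b\xi^2}{\lambda}+\int_0^1\beta,\qquad \Xi=\sup_t|Z(t)/\lambda-z(t)|,\qquad \tau_1=\tau\wedge t_+.$$

Doob's inequality gives $\mathbb E\,\Xi^2\le8\mathcal E$.

**(1) Localization.** There are three cases.

- If $\tau<t_0$, then $Z(\tau)<-4x$ and $z(\tau)\ge0$, so $\Xi\ge\alpha u/2$.
- If $t_0\le\tau\le t^*$, then $Z(\tau)<0$, so $\Xi\ge a(t^*-\tau)$.
- If $\tau>t^*$, then $Z(\tau_1-)\ge0$, so $\Xi\ge-z(\tau_1)\ge a(\tau_1-t^*)$.

Thus $|\tau_1-t^*|\le C\Xi$, and

$$\mathbb E(\tau_1-t^*)^2\le C\mathcal E,\qquad \mathbb P\{\tau\notin(t_-,t_+)\}\le C\mathcal E. \tag{9}$$

**(2) Cancellation of the first-order term.** If $\tau<t_+$, then $Z(\tau_1)<0$. Otherwise $\Xi\ge a(t_+-t^*)$ and $z(t_+)<0$, so $Z(\tau_1)/\lambda\le\Xi\le C\Xi^2$. By optional stopping,

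$$\mathbb Ez(\tau_1)\le\mathbb EZ(\tau_1)/\lambda+\int_0^1\beta\le C\mathcal E.$$

Let $\mu_0=\{1-f(t^*)\}/\{f(t^*)-\alpha\}\ge0$. The derivative of $D+\mu_0z$ is $(1+\mu_0)\{f(t^*)-f(t)\}$, which is at most $C|t-t^*|$ in absolute value. Therefore

$$D(t)\ge D(t^*)-\mu_0z(t)-C(t-t^*)^2.$$

Together with (9), this gives $\mathbb ED(\tau)\ge\mathbb ED(\tau_1)\ge D(t^*)-C\mathcal E$.

**(3) Abstention.** Since $t_0>u$, the count test fails with probability at most $C/n$. By (9), $\mathbb P(\tau<t_0)\le C\mathcal E$. Step 5 abstains with probability at most $\mathbb Ed/(8x)$. Using $d\le8x$ and (9) again,

$$\mathcal L\le C\mathcal E+\frac{\mathbb E[d;\ t_-<\tau<t_+]}{8x}. \tag{10}$$

Lemma 1 allows us to apply Lemma 2 with $\sigma^2=C[1+x\sup_t\{\mathcal C_x(t)+\mathcal R_x(t)\}]\ge1$. In that case $\mathcal E\le C\sigma^2/n$ and $4x/y_0\le n$. This proves (4).

If $\widehat Q\equiv0$, then $\xi\ge-1$, so $d\le1$ on $\{\tau>t_0\}$. Moreover, $\mathbb E_bY^2\le\mathbb E_\pi(x\wedge w^\star)$ and $\int_0^1\beta\le\mathbb P_\pi(w^\star>x)$. Now (10) gives (5). □

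### B.4 Proof of Theorem 3

We compare the given environment with two worse ones, in the manner of a constrained risk inequality (Brown & Low, 1996). Primes denote quantities in an alternative environment. Throughout, $x=6n$.

**(1) Reduction.** Suppose that an alternative has the same $\nu$ and raises the failure probability at $s$ by $h(s)\in[0,1]$, where $h$ vanishes outside $B_0$. Put

$$\epsilon=\int h\,d\nu,\qquad \Gamma=\rho(\widehat B)-\alpha-\int_{B_0\setminus\widehat B}h\,d\nu\ \in[-1-\alpha,\,1-\alpha].$$

Since $\rho'(B)\ge\rho(B)+\int_Bh\,d\nu$, validity in the alternative implies $\mathbb E'\Gamma\le-\epsilon$. Lemma 3 gives $\mathbb E\Gamma\ge-C_1\mathcal L$ and $\mathbb E\Gamma^2\le2C_1\mathcal L$. Hence

$$\epsilon\le C_1\mathcal L+|\mathbb E'\Gamma-\mathbb E\Gamma|\le C_1\mathcal L+\min\Big\{2\,\mathrm{TV},\ \sqrt{2C_1\mathcal L\,\chi^2}\Big\}, \tag{11}$$

where $\mathrm{TV}$ and $\chi^2$ compare the alternative law of the $n$ trajectories with the original law.

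**(2) Removing successes that cannot be checked.** For $S_0\in B_0$, modify transition $k$ whenever it would produce $\kappa=k+1$ and either $w_{k+1}>x$ or $k\ge T$. Replace it by a zero reward and a move to $\dagger$. Then $\epsilon=\mathbb P_\pi(w^\star>x,\ U\le t_0)$.

Under the natural coupling, an observed trajectory changes only on $\{U\le t_0,\ \kappa\le T,\ w_\kappa>x\}$. By a change of measure, this event has $\mathbb P_b$-probability at most $\epsilon/x$. Thus $\mathrm{TV}\le\epsilon/6$, and (11) gives

$$\mathbb P_\pi(w^\star>x,\ U\le t_0)\le2C_1\mathcal L. \tag{12}$$

**(3) Tilting the transitions.** Take $N$ from (8). Let

$$\eta=T\wedge\inf\{k:|N_k|\ge x\},\qquad v=\mathbb E_b[N_\eta^2;\ U\le t_0].$$

Since $x-\bar X$ is a nonnegative submartingale,

$$\mathrm{Var}_b(\bar X_{j+1}\mid\mathcal F_j)\le\mathbb E_b[(x-\bar X_{j+1})^2\mid\mathcal F_j]-(x-\bar X_j)^2 .$$

Summing from $j=0$ gives $v\le x^2-(x-1)^2\le2x$. Summing from $j=2\eta$ gives

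$$\mathbb E_b[N_T^2;\ U\le t_0]\le v+x^2\,\mathbb P_b(\eta<T,\ U\le t_0)\le2v. \tag{13}$$

Define

$$\Lambda_k=1-\mathbb I\{U\le t_0\}\,\frac{N_{k\wedge\eta}}{2x}.$$

The increments of $N$ lie in $[-x,x]$, so $\Lambda_k>0$. Also, $\mathbb E_b[\Lambda_{k+1}\mid H_k,A_k]=\Lambda_k$. Multiplying the $k$th kernel by $\Lambda_{k+1}/\Lambda_k$ for each $k<T$ therefore defines an environment. Later kernels are unchanged, so its success probability from $s$ is $\mathbb E_b[\Lambda_TX_{2T}\mid S_0=s]$.

For $s\in B_0$, orthogonality of martingale increments gives

$$2x\,h(s)=\mathbb E_b[N_\eta X_{2T}\mid s]=\mathbb E_b\Big[\sum_{k<\eta}\mathrm{Cov}_b(\bar X_{2k+2},X_{2k+2}\mid\mathcal F_{2k+1})\,\Big|\,s\Big]\ge\mathbb E_b[N_\eta^2\mid s].$$

The inequality holds because $\bar X$ and $X-\bar X$ are both nondecreasing functions of $X$. Hence $h\ge0$ and $\epsilon\ge v/(2x)$.

One trajectory has chi-square divergence $v/(4x^2)$. Since $nv/(4x^2)=v/(24x)\le1/12$,

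$$\chi^2\le\exp\{v/(24x)\}-1\le\frac{v}{12x}\le\frac\epsilon6 .$$

Now (11) gives $\epsilon\le C_1\mathcal L+\sqrt{C_1\mathcal L\epsilon/3}$, so $\epsilon\le3C_1\mathcal L$. By (13),

$$x^{-1}\,\mathbb E_b[N_T^2;\ U\le t_0]\le4\epsilon\le12C_1\mathcal L.$$

Adding (12) yields $\int_0^{t_0}\mathcal C_{6n}(t)\,dt\le14C_1\mathcal L$. □

### B.5 Proof of Theorem 4

Splitting the sum at $k=\log_Wn$ shows that

$$\sum_{k\ge1}\gamma^k\Big(1\wedge\frac{W^k}n\Big)\asymp r_n. \tag{14}$$

**(i)** On $\{k<\kappa<\infty\}$, we have $c<G\le c+\gamma^k/(1-\gamma)$. This event therefore has $\mathbb P_\pi$-probability at most $L\gamma^k/(1-\gamma)$. Since $w_k\le W^k$,

$$\mathbb E_\pi\Big(1\wedge\frac{w^\star}n\Big)\le\frac L{1-\gamma}\Big\{\sum_{k\ge1}\gamma^{k-1}\Big(1\wedge\frac{W^k}n\Big)+\gamma^T\Big\}.$$

The claim follows from (5) and (14).

**(ii)** Use the MDP of Section 5 and set $x=6n$. There $Q_k=V_k$, so (6) gives, for $k\ge1$,

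$$\mathbb P_\pi(\kappa=k+1\mid s)=\frac{(1-\gamma)s\gamma^k}4,\qquad \mathbb E_\pi[\mathrm{Var}(V_{k+1}\mid H_k,A_k)\mid s]=c_1(1-\gamma)s\gamma^k .$$

If $k<T$ and $W^{k+1}\le x$, step $k$ contributes $c_1(1-\gamma)s\gamma^kW^{k+1}/x$ to the second term of (3). Otherwise it contributes $(1-\gamma)s\gamma^k/4$ to the first. By (14), $\mathcal C_{6n}(s)\ge C^{-1}s(r_n+\gamma^T)$, and Theorem 3 gives the bound. Because the state records the history, both alternatives in Appendix B.4 are time-homogeneous MDPs on the same state space.

**(iii)** Use the alternative from step (2) of Appendix B.4, now with $x=C_2n^{1/(1+\theta)}$ and $C_2=\max\{W,4/\gamma\}$. Put $k=\lfloor\log_Wx\rfloor\ge1$, so that $x^{-\theta}\le\gamma^k\le x^{-\theta}/\gamma$. By (6),

$$\epsilon\ge\frac{t_0^2\gamma^k}8\ge C^{-1}n^{-\theta/(1+\theta)},\qquad \mathrm{TV}\le\frac{n\gamma^k}x\le\frac14 .$$

In the alternative, $\widehat\rho\ge\rho'(B^*)\ge\rho(B^*)+\epsilon$ with probability at least $3/4$. The same event has probability at least $1/2$ in the original MDP. □
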